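# Memoryless Finite-time Non-overshooting Consensus from Ordered Starts without Knowledge of the Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies leader-following consensus of integrator chains of order $n$ under bounded matched disturbances. No data are transmitted. Each follower measures, exactly and continuously, only its state relative to the weighted average of its neighbors. It starts behind that average, in a prescribed cone, and the initial errors obey a known bound. For $n\ne2$ we construct one memoryless relay, common to all followers, that gives finite-time consensus on every leader-rooted directed graph. No follower passes the average of its neighbors or the leader. The relay and the settling-time bound depend neither on the graph nor on the number of agents, and further followers may join downstream at any time. For $n=2$ and a positive disturbance bound, we prove that no bounded memoryless protocol has all these properties. For semialgebraic protocols the obstruction persists when all followers start together.

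## I. Introduction

In a Multi-Agent System (MAS) with a leader, the followers often have to reach the leader quickly without running past it. They usually know neither the leader's state nor the size and shape of the network. The question is whether a fixed local rule can meet both requirements.

Finite-time convergence is commonly obtained by relays or homogeneous feedback. Relay protocols for low-order agents appear in [3], [4]. A Lyapunov framework for high-order sliding modes, which provides gains for a given network, is developed in [5]. Dependence on the network is a serious issue at high order. For $n\ge3$, linear relative feedback with fixed gains loses stability as the algebraic connectivity tends to zero [6]. Adaptive gains [7] and compositions of several consensus operators [8] avoid this at the price of controller states or multi-hop information, and they do not address overshoot.

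Non-overshooting control of one plant is treated in [9]. Finite-time versions use homogeneity [10], a second-order sliding mode [11], or a gain driven by a clock [12]. An asymptotic design for MAS is given in [13]. The closest work is that of Li, Polyakov, Wang and Zheng [1], which builds on [2] and obtains finite-time non-overshooting consensus for every $n$. There the agents exchange an auxiliary vector defined by an algebraic equation over the whole graph. Its solution is each follower's error to the leader, so the network splits into single plants. Safety under matched disturbances of both signs is shown for $n=2$.

This paper asks whether that vector can be dropped with nothing in its place: no memory, no clock and no information on the graph. For ordered starts of bounded size (Definition 1) and a positive disturbance bound, the answer is **yes if and only if $n\ne2$**.

- For $n\neq2$, Theorem 1 gives an explicit relay that works on all rooted graphs. Its input margin is within a factor, depending only on $n$, of what a follower with direct access to the leader needs.
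- For $n=2$, Theorem 2 excludes every bounded measurable memoryless protocol. The proof lets a group of followers join late. For semialgebraic protocols a simultaneous start suffices.

The difficulty is that a follower may see a tiny disagreement while it is far from the leader. Usual finite-time laws close tiny gaps very fast, and the resulting accelerations add up along the network. We instead close every gap in bounded time with an effort proportional to its size. The gain is scheduled by the inverse time to contact, a quantity borrowed from Lee's theory of braking [14]. The barrier coordinates come from [9], [10], [1].

Unlike the convergence result of [1], ours is not global. Outside the ordered set we prove only local asymptotic stability for the finite-time protocol.

Section II states the problem. Section III contains two maximum principles. Section IV constructs the protocol, Section V treats the double integrator, and Section VI concludes.

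*Notations:* $|\cdot|$ is the maximum norm; inequalities between vectors or matrices are entrywise; $\mathbf 1$ is the vector of ones; $\eta_1=(1,0,\dots,0)^\top$; $a^\pm=\max\{\pm a,0\}$; $D=d/dt$; $C$ denotes positive constants that depend only on $n$. For $\zeta\in\mathbb R^n$ and $r>0$ we write $\bar\zeta=(\zeta_1,\dots,\zeta_{n-1})^\top$, $|\zeta|_r=\max_k r^{1-k}|\zeta_k|$, and
$$\phi_k(\zeta,r)=\sum_{j=0}^k\binom kj r^{k-j}\zeta_{j+1},\qquad k=0,\dots,n-1 .$$

## II. Problem Formulation

*1) Agent dynamics:* the leader $0$ and the followers $1,\dots,N$ obey
$$\dot x_i=Ax_i+B(u_i+q_i),\qquad A=\begin{pmatrix}0&I_{n-1}\\0&0\end{pmatrix},\quad B=(0,\dots,0,1)^\top. \tag{1}$$
Here $u_0=0$, and the unknown measurable disturbances satisfy $|q_i|\le\delta$ for $i=0,\dots,N$. The consensus error is $e_i=x_i-x_0$. Note that $\phi_k(\zeta,r)=\eta_1^\top(A+rI)^k\zeta$.

*2) Sensing network:* follower $i$ has constant weights $a_{ij}\ge0$ with $a_{ii}=0$ and $\sum_{j=0}^Na_{ij}=1$. Agent $j$ is a neighbor of $i$ if $a_{ij}>0$. The graph is *rooted*: from each follower, some sequence of neighbors leads to the leader. Put $\mathcal L=I_N-(a_{ij})_{i,j\ge1}$.

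*3) Measured data:* follower $i$ measures only its disagreement, and all followers apply the same bounded measurable function $F:\mathbb R^n\to\mathbb R$:
$$z_i=\sum_{j=0}^Na_{ij}(x_i-x_j),\qquad u_i=F(z_i). \tag{2}$$
Thus $z=(\mathcal L\otimes I_n)e$. Solutions are those of Filippov [15]. That is, $u_i\in\mathcal F(z_i)$, where the compact interval $\mathcal F(\zeta)$ is the Filippov regularization of $F$.

*4) Control problem:* follower $i$ joins at a time $t_i\ge0$, not earlier than any of its neighbors. The leader is present from time $0$. Define vectors $v_i$ by
$$v_0=0,\qquad v_i=z_i(t_i)+\sum_{j=0}^N a_{ij}v_j. \tag{3}$$
This is the equation of the transmitted vector of [1]. Here it only measures the size of the start, and no agent computes it. If all $t_i=0$, then $v_i=e_i(0)$. Let
$$\mathcal K_\lambda=\{\zeta:\ \zeta_1<0,\ \ \phi_k(\zeta,\lambda)\le0,\ k=1,\dots,n-1\}.$$

**Definition 1.** *Let $\lambda,R,T>0$ and $\delta\ge0$. A start is* ordered of size $R$ *if $z_i(t_i)\in\mathcal K_\lambda$ and $|v_i|_\lambda\le R$ for all followers. The protocol $F$ is* universal *for $(\lambda,R,\delta,T)$ if, for every $N$, every rooted graph, every such start and all disturbances, every solution satisfies, for each follower $i$,*

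*a) $z_{i,1}(t)\le0$ for $t\ge t_i$;*

*b) $e_i(t)=0$ for $t\ge t_i+T$.*

**Remark 1.** By Lemma 1 below, a) implies $e_{i,1}\le0$, which is the non-overshooting property of [1]. On a directed tree, a) also says that no follower passes its predecessor. Every $\zeta$ with $\zeta_1<0$ belongs to $\mathcal K_\lambda$ for large $\lambda$. Ordering is nevertheless a restriction: [1] imposes the cone on $e_i(0)$, which is weaker than imposing it on $z_i(0)$.

**Remark 2.** It is not enough to feed $z_i$ into the homogeneous law of [1]. Let $K$ followers share one error $e$ and observe each other and the leader with equal weights. Then $z_i=e/K$. For homogeneity degree $\mu\in(-1,0)$, the input tends to zero as $K\to\infty$. For $\mu=-1$, it tends to a positive constant, locally uniformly on $\{e_1<0\}$. For $n\ge2$ a large group then fails to brake in time.

## III. Preliminaries

### A. Elements of Graph Theory

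We use the classical maximum principle in the following form.

**Lemma 1.** *If $f\in\mathbb R^N$ has a positive maximum, then it is attained at some $i$ with $(\mathcal Lf)_i>0$. Moreover, $\mathcal L$ is invertible and $\mathcal L^{-1}\ge I_N$.*

*Proof.* Put $f_0=0$. At a maximizer, $(\mathcal Lf)_i=\sum_ja_{ij}(f_i-f_j)\ge0$, with equality only if all neighbors are maximizers. Equality at every maximizer would make the leader a maximizer, which is impossible. Hence $\mathcal Lf\le0$ implies $f\le0$, so $\mathcal L^{-1}$ exists and is nonnegative. Finally, $\mathcal L^{-1}=I_N+(I_N-\mathcal L)\mathcal L^{-1}\ge I_N$. ∎

### B. Networks of Relays

Claim a) below is the usual argument for signum protocols, cf. [3], [4]. Claim b) shows that, in spite of disturbances, no agent crosses its switching surface while the others are still reaching theirs.

**Lemma 2.** *Let $\kappa>0$ and let $s(t)\in\mathbb R^N$ be locally Lipschitz. Suppose that, almost everywhere,*
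$$\dot s_i\,\operatorname{sign}(\mathcal Ls)_i\le-\kappa\quad\text{whenever }(\mathcal Ls)_i\ne0. \tag{4}$$

*a) Each of $\max_is_i$ and $\max_i(-s_i)$ decreases at a rate of at least $\kappa$ while it is positive.*

*b) If $\mathcal Ls\ge0$ initially, then $\mathcal Ls\ge0$ at all later times, and $\dot s\le0$, $\ |s|\,\dot s\le-\kappa s$ almost everywhere.*

*Proof.* At almost every time, the derivative of $\max_is_i$ equals $\dot s_i$ for every maximizer $i$. If the maximum is positive, one maximizer has $(\mathcal Ls)_i>0$ by Lemma 1. This and symmetry give a).

For b), let $p=\mathcal L^{-1}(\mathcal Ls)^+$ and $p'=\mathcal L^{-1}(\mathcal Ls)^-$, so that $s=p-p'$. Let $I_+$ and $I_-$ be the index sets on which $\mathcal Ls$ is positive and negative. A Lipschitz function has zero derivative almost everywhere on its zero set. So at almost every time, $\mathcal L\dot p$ vanishes outside $I_+$ and $\mathcal L\dot p'$ vanishes outside $I_-$.

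Let $a$ be the largest entry of the two vectors $\dot p,\dot p'$, and suppose $a>0$. If $\dot p'$ attains it, Lemma 1 gives $i\in I_-$ with $\dot p'_i=a$. Then $\dot p_i=a+\dot s_i\ge a+\kappa$, a contradiction. The other case is symmetric. Hence $p$ and $p'$ are nonincreasing.

If $p'=0$ initially, it therefore remains zero, so $\mathcal Ls\ge0$ and $\dot s=\dot p\le0$. The vector $f=|s|\dot s+\kappa s$ is nonpositive on $I_+$ by (4), and $\mathcal Lf=0$ outside $I_+$. Lemma 1 gives $f\le0$. ∎

## IV. Non-overshooting Consensus Control Design

### A. Asymptotic Non-overshooting Consensus

If asymptotic convergence is enough, a linear switching surface works for every $n$ and needs no ordering.

**Corollary 1.** *Let all $t_i=0$, $|e_i(0)|_\lambda\le R$, and $\phi_k(e_i(0),\lambda)\le0$ for all $i,k$. Let $u_i=-U\operatorname{sign}\phi_{n-1}(z_i,\lambda)$ with $U\ge2\delta+C\lambda^nR$, where $C$ is large enough. Then, on every rooted graph, $e_{i,1}(t)\le0$ for all $t$ and $e(t)\to0$.*

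*Proof.* Put $c_{i,k}=\lambda^{-k}\phi_k(e_i,\lambda)$ and $s_i=\phi_{n-1}(e_i,\lambda)$. Initially all $c_{i,k}$ lie in $[-2^{n-1}R,0]$. We have $\dot c_{i,k}=\lambda(c_{i,k+1}-c_{i,k})$ for $k\le n-2$, and $|\dot s_i-u_i|\le2\delta+C\lambda^n\max_k|c_{i,k}|$. So (4) holds while all $|c_{i,k}|\le2^nR$. By Lemma 2a), $c_{i,n-1}$ stays in $[-2^{n-1}R,0]$, and hence so do the other $c_{i,k}$. Thus (4) holds forever, $s$ vanishes in finite time, and $e\to0$. ∎

### B. Finite-time Non-overshooting Consensus

For $n=1$ put $\sigma(\zeta)=\zeta$. For $n\ge3$, take two small parameters $\epsilon,\omega>0$, which are fixed below in terms of $n$ only. Define
$$\pi(x)=(x^2+\omega^2)(x+1)^{n-3}=\sum_{k=0}^{n-1}\pi_kx^k,\qquad h_r(\zeta)=\sum_{k=0}^{n-1}\pi_kr^{n-1-k}\phi_k(\zeta,r).$$
All $\pi_k$ are nonnegative, and the coefficient of $\zeta_n$ in $h_r$ is $1$.

For $\zeta_1\ne0$ let $r=r(\zeta)=-\zeta_2/\zeta_1$ be the inverse time to contact. When $r>0$, put
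$$b_k=\frac{\phi_k(\zeta,r)}{r^k\zeta_1},\qquad \Xi(\zeta)=\max\Big\{\frac{|b_2|}\epsilon,\dots,\frac{|b_{n-2}|}\epsilon,\ r^{4n}|\zeta_1|,\ \frac{\zeta_n^2}{|\zeta_1|}\Big\}.$$
Here $b_0=1$ and $b_1=0$, and for $n=3$ no $b_k$ enters $\Xi$. Let $\chi=\min\{1,(2-\Xi)^+\}$ where $\zeta_1\neq0$ and $r>1$, and let $\chi=0$ elsewhere. The switching function is
$$\sigma(\zeta)=(1-\chi)\,h_1(\zeta)+\chi\,h_{r(\zeta)}(\zeta). \tag{5}$$
It is odd and semialgebraic.

**Theorem 1.** *Let $n\neq2$. There are positive constants $\epsilon,\omega,R_0,C_*$, depending only on $n$, with the following property. For all $\lambda,R>0$, $\delta\ge0$ and $U\ge2\delta+C_*\lambda^nR$, the protocol*
$$u_i=-U\operatorname{sign}\sigma\Big(\frac{R_0}{R}\,\Theta z_i\Big),\qquad\Theta=\operatorname{diag}\{(2\lambda)^{1-k}\}_{k=1}^n, \tag{6}$$
*is universal for $(\lambda,R,\delta,T)$ with $T=C_*/\lambda$.*

**Remark 3.** Consider one follower that sees the leader and starts at relative rest at distance $R$, with $q_0=\delta=-q_1$. Any controller that settles by time $T$ needs $U-2\delta\ge n!\,R/T^n$. Theorem 1 needs $U-2\delta\ge CR/T^n$, on all graphs at once.

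The proof rests on three lemmas about a single trajectory of
$$\dot\zeta=A\zeta+Bw,\qquad w\text{ bounded},\quad n\ge3. \tag{7}$$
Let $\mathcal U$ be the open set on which $\zeta_1>0$ and either $r<1$, or $r>0$ and $\Xi<1$. On $\mathcal U$ we have $\sigma=h_{\max\{1,r\}}$. Put $\Phi(\zeta)=\max\{1,r\}^n|\zeta|$ on $\mathcal U$, and $\Phi(0)=0$. Expanding $A^j=((A+rI)-rI)^j$ gives
$$\zeta_{j+1}=r^j\zeta_1\sum_{k=0}^j\binom jk(-1)^{j-k}b_k,\qquad j=0,\dots,n-1. \tag{8}$$

**Lemma 3.** *The function $\sigma$ is continuous. Along (7), $\sigma(\zeta(t))$ is locally Lipschitz and $\frac d{dt}\sigma(\zeta)=w+d$, where almost everywhere*
$$|d|\le C\big(|\zeta|+(1+|w|)|\zeta_1|^{1/4}\big), \tag{9}$$
$$|d|\le C\,\Phi(\zeta)\quad\text{if }\zeta\in\mathcal U. \tag{10}$$

*Proof.* Write $\sigma=h_1+\psi$ with $\psi=\chi\,(h_r-h_1)$. The linear part contributes at most $C|\zeta|$ to $|d|$.

The function $\psi$ vanishes outside $\mathcal S=\{\zeta_1\ne0,\ r\ge1,\ \Xi\le2\}$. On $\mathcal S$, the definition of $\Xi$ and (8) give
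$$|\zeta_1|\le2,\qquad r^n\le2|\zeta_1|^{-1/4},\qquad|\zeta_{j+1}|\le Cr^j|\zeta_1|\ \ (j\le n-2),\qquad|\zeta|\le C|\zeta_1|^{1/2}.$$
So the closure of $\mathcal S$ meets $\{\zeta_1=0\}$ only at the origin. Since $h_r-h_1$ vanishes at $r=1$, the function $\psi$ is locally Lipschitz away from the origin.

Because $n\ge3$, $h_{r(\zeta)}-h_1$ does not depend on $\zeta_n$. On $\mathcal S$ its modulus is at most $Cr^{n-1}|\zeta_1|\le C|\zeta_1|^{3/4}$, which proves continuity at the origin. Since $|\nabla r|\le Cr/|\zeta_1|$, its gradient is at most $Cr^{n-1}$. Each entry of the maximum defining $\Xi$ has $\bar\zeta$-gradient at most $C/|\zeta_1|$ and $\zeta_n$-derivative at most $C|\zeta_1|^{-1/2}$. Consequently, on $\mathcal S$,
$$|\nabla_{\bar\zeta}\psi|\le Cr^{n-1}\le C|\zeta_1|^{-1/4},\qquad|\partial_{\zeta_n}\psi|\le C|\zeta_1|^{1/4}.$$

Using $|\dot{\bar\zeta}|\le|\zeta|$, we obtain $|\dot\psi|\le C(1+|w|)|\zeta_1|^{1/4}$ wherever $\zeta\ne0$. As $\psi(\zeta(t))$ is continuous and vanishes where $\zeta=0$, it is locally Lipschitz and (9) holds. On $\mathcal U$, $\psi$ is locally independent of $\zeta_n$, which gives (10). ∎

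**Lemma 4.** *For all small $\epsilon,\omega$ there is $P\succ0$ such that $W=\bar\zeta^\top P\bar\zeta$ satisfies $\dot W\le-W$ along (7) whenever $\sigma(\zeta)=0$. On this surface, $|\zeta_n|\le C(|\bar\zeta|+|\bar\zeta|^{3/4})$.*

*Proof.* The equation $h_1=0$ defines dynamics $\dot{\bar\zeta}=A_\omega\bar\zeta$ with eigenvalues $-1\pm\mathrm i\omega$ and, for $n\ge4$, $-2$. Choose $P$ with $PA_0+A_0^\top P\prec-P$. The same inequality holds for $A_\omega$ when $\omega$ is small.

On $\sigma=0$ we have $\dot{\bar\zeta}=(1-\chi)A_\omega\bar\zeta+\chi f$. Here $f=(\zeta_2,\dots,\zeta_{n-1},\hat\zeta_n)^\top$, and $\hat\zeta_n$ is the value of the last component that makes $h_r=0$. Suppose $\chi>0$. With this value, $b_{n-1}=-\sum_{k\le n-2}\pi_kb_k$ and $\pi_0=\omega^2$, so $b_k=O(\epsilon+\omega^2)$ for all $k\ge1$. By (8), $|\zeta_{n-1}|\ge r^{n-2}|\zeta_1|/2$ and
$$|f+r\bar\zeta|=O(\epsilon+\omega^2)\,r|\bar\zeta|,$$
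with implied constants that depend only on $n$. Hence $2\bar\zeta^\top Pf\le-rW\le-W$ for small $\epsilon,\omega$. The first claim follows by convexity. The second follows from $|\psi|\le C|\zeta_1|^{3/4}$. ∎

We now fix $\epsilon$. The next lemma fixes $\omega$.

**Lemma 5.** *For small $\omega$ there are $m_0,T_0>0$ with the following property. Let $\zeta$ solve (7) on $[0,t']$ with $-\zeta(0)\in\mathcal K_{1/2}$. Suppose that on this interval $\sigma(\zeta(t))\ge0$, that $\sigma(\zeta(t))=0$ for $t\ge1$, and that*
$$m:=|\zeta(0)|+\int_0^{t'}\sigma(\zeta(t))\,dt\le m_0 .$$
*Then, on $[0,t']$, we have $\zeta\in\mathcal U\cup\{0\}$, $\ \Phi(\zeta)\le C(m+\sigma(\zeta))$, and $\zeta(t)=0$ for $t\ge T_0$.*

*Proof.* The constants in $O(\cdot)$ below do not depend on $\omega$.

*Step 1: the linear phase.* Let $g(t)=e^t\sigma(\zeta(t))$ on $[0,t']$ and $g=0$ afterwards. Let $\xi$ solve
$$\pi(D)\xi=g,\qquad\xi^{(k)}(0)=\phi_k(\zeta(0),1),\quad k\le n-2.$$
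While $\zeta_1>0$ and $r<1$ we have $\sigma=h_1$, so $e^t\zeta_1=\xi$ and $r=1-\dot\xi/\xi$. This phase therefore lasts as long as $\xi>0$ and $\dot\xi>0$.

For $j\le n-2$, let $\xi_j$ solve $\pi(D)\xi_j=0$ with $\xi_j^{(k)}(0)=\binom kj2^{j-k}$, $k\le n-2$. Then $\xi_{n-2}$ is the impulse response, and
$$\xi=\sum_{j=0}^{n-2}\phi_j(\zeta(0),\tfrac12)\,\xi_j+\xi_{n-2}*g. \tag{11}$$
The coefficients in (11) are nonnegative, and the first is positive. The function $g$ is nonnegative and supported in $[0,1]$.

We have
$$(D+1)^{n-3}\xi_j=a_j\cos\omega t+(a_j'/\omega)\sin\omega t,$$
where $a_j\ge0$ and $a'_j>0$ do not depend on $\omega$. For small $\omega$ the right side has a positive derivative on $[0,1/\omega]$. Thus $\dot\xi_j$ is obtained from a positive signal by $n-3$ filters $(D+1)^{-1}$ with nonnegative initial values. It follows that $\xi>0$ and $\dot\xi>0$ on $[0,1/\omega]$.

Each $\xi_j$ is the sum of a sinusoid and a remainder. The sinusoid is $\alpha_j\sin(\omega t+\theta_j)$, with $\alpha_j$ comparable to $1/\omega$ and $\theta_j=O(\omega)$. The remainder is annihilated by $(D+1)^{n-3}$ and has initial data $O(1)$. Delays of at most $1$ and nonnegative combinations keep the phase $O(\omega)$. So, for $t\ge1$ and some $\alpha>0$,
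$$\xi=\alpha\sin(\omega t+\theta)+\varrho(t),\qquad\theta=O(\omega),\qquad\varrho^{(k)}=O(\alpha e^{-t/2})\quad(k\le n-1).$$
On $[1/\omega,2/\omega]$ this gives
$$\xi\ge\alpha/2,\qquad\ddot\xi+\omega^2\xi=O(\alpha\omega^3),\qquad\xi^{(k)}=O(\alpha\omega^3)\quad(3\le k\le n-1).$$
Also $\dot\xi(2/\omega)<0$, because $\cos2<0$. Hence $\dot\xi$ has a first zero $t_e\in(1/\omega,2/\omega)$. At that time $r=1$ and $b_k=\xi^{(k)}/\xi$, so
$$b_2=-\omega^2+O(\omega^3),\qquad b_k=O(\omega^3)\quad(k\ge3). \tag{12}$$
Up to $t_e$ the dynamics of $\bar\zeta$ are linear and stable, with input $\sigma$. Therefore $|\bar\zeta|\le Cm$ and $|\zeta|\le C(m+\sigma)$. If $t'<t_e$, the proof is finished.

*Step 2: the terminal phase.* From the state at $t_e$, solve $h_{r(\zeta)}(\zeta)=0$. Use the time $\tau$ given by $d\tau=r\,dt$ and $\tau(t_e)=0$, and put $\gamma=d\ln r/d\tau$. Then $\zeta_1=\zeta_1(t_e)e^{-\tau}$. From $\dot\phi_k=\phi_{k+1}-r\phi_k+k\dot r\phi_{k-1}$ we get
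$$\frac{db_k}{d\tau}=b_{k+1}+k\gamma(b_{k-1}-b_k)\quad(1\le k\le n-2),\qquad\sum_{k=0}^{n-1}\pi_kb_k=0.$$
Since $b_1\equiv0$, the equation for $k=1$ says that $\gamma=-b_2$.

For $n=3$ it follows that $\gamma=\omega^2$. For $n\ge4$, put $\beta=(b_2+\omega^2,b_3,\dots,b_{n-2})^\top$. The remaining equations read
$$\frac{d\beta}{d\tau}=J\beta+O\big((\omega^2+|\beta|)^2\big),$$
where $J$ is the companion matrix of $(x+1)^{n-3}$. This matrix is Hurwitz, and $\beta(0)=O(\omega^3)$ by (12). Variation of constants gives $\beta=O(\omega^3)$ as long as $|\beta|\le\omega^2$, and hence for all $\tau\ge0$.

We can therefore fix $\omega$ so small that $8n\omega^2\le1$ and, for all $\tau\geq0$,
$$\omega^2/2\le\gamma\le2\omega^2,\qquad|b_k|<\epsilon\quad(2\le k\le n-1).$$
Then $e^{\omega^2\tau/2}\le r\le e^{2\omega^2\tau}$. Together with (8), this gives
$$r^{4n}\zeta_1\le Cm,\qquad|\zeta|\le Cr^{n}\zeta_1\to0,\qquad\zeta_n^2/\zeta_1\le Cm,\qquad\Phi(\zeta)\le Cm.$$
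For small $m_0$ we obtain $\Xi<1$. So the constructed trajectory stays in $\mathcal U$ until it reaches the origin, which takes time $\int_0^\infty d\tau/r\le2/\omega^2$.

In $\mathcal U$, the equation $\sigma=0$ is a locally Lipschitz differential equation for $\bar\zeta$. The given trajectory therefore coincides with the constructed one. By Lemma 4 it cannot leave the origin afterwards. Take $T_0=2/\omega+2/\omega^2$. ∎

*Proof of Theorem 1.* Replace $x_i$ by $-(R_0/R)\Theta x_i$ and $t$ by $2\lambda t$. This multiplies $U$ and $\delta$ by $R_0/(R(2\lambda)^n)$. In the new variables,
$$u_i=-U\operatorname{sign}\sigma(z_i),\qquad-z_i(t_i)\in\mathcal K_{1/2},\qquad|v_i|\le R_0.$$
We must show that $z_{i,1}\ge0$ and that the settling time is bounded, provided $U-2\delta$ exceeds a constant depending only on $n$. Let $n\ge3$ first.

*Step 1: size of the start.* At time $t_i$ we have $r\le1/2$, so $\sigma(z_i(t_i))=h_1(z_i(t_i))\ge0$. The linear form $\ell=\sum_k\phi_k(\cdot,\frac12)$ satisfies $|\zeta|+h_1(\zeta)\le C\ell(\zeta)$ on $-\mathcal K_{1/2}$. By (3) and $\mathcal L^{-1}\ge0$,
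$$\mathcal L^{-1}\big(|z_i(t_i)|+\sigma(z_i(t_i))\big)_{i=1}^N\le C\big(\ell(v_i)\big)_{i=1}^N\le\rho\mathbf 1,\qquad\rho:=C_0R_0, \tag{13}$$
where $C_0$ depends only on $n$. Choose $R_0$ so that $2\rho\le m_0$.

Let $\sigma_i(t)=\sigma(z_i(t))$, and let $d_i$ be the term of Lemma 3 for $z_i$. Set both to zero for $t<t_i$. Define $s=\mathcal L^{-1}(\sigma_i)_{i=1}^N$. This vector starts from zero and jumps upward at the joining times. By (13), its jumps sum to at most $\rho\mathbf 1$.

The followers present at a given time form a rooted graph with the leader and observe nobody else. For them, between joining times,
$$\dot s_i=u_i+q_i-q_0+(\mathcal L^{-1}d)_i. \tag{14}$$
Assume $U\ge2\delta+(C_1+1)\rho$, where $C_1$ is chosen in Step 3. Let $t^*\ge0$ be the supremum of the times up to which $|\mathcal L^{-1}d|\le C_1\rho$ almost everywhere.

*Step 2: estimates up to $t^*$.* By (14), condition (4) holds with $\kappa=\rho$ on the graph of the followers present. Apply Lemma 2b) between joining times. It gives $\sigma_i\ge0$ and $\dot s_i\le0$ for these followers. Since $\mathcal Ls=0$ at the absent followers, Lemma 1 extends $\dot s\le0$ to all indices. Thus $0\le s\le\rho\mathbf 1$.

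Lemma 2b) now gives $\dot s+s\le0$, and this extends to all indices in the same way. Integration yields $\int_0^ts\le\rho\mathbf 1$.

Next apply Lemma 2a), from time $t_i$ on, to the graph of the followers $j$ with $t_j\le t_i$. Their entries of $s$ vanish within time $\rho/\kappa=1$. Hence $\sigma_i(t)=0$ for $t_i+1\le t\le t^*$.

Put $m_i(t)=|z_i(t_i)|+\int_0^t\sigma_i$. Then (13) and $\mathcal L^{-1}\ge I_N$ give
$$m\le\mathcal L^{-1}m\le2\rho\mathbf 1\le m_0\mathbf 1 .$$
So Lemma 5 applies to each follower, with time counted from $t_i$. For $t_i\le t\le t^*$ we obtain $z_i\in\mathcal U\cup\{0\}$. With zero entries for absent followers, we also obtain
$$\mathcal L^{-1}\big(\Phi(z_i)\big)_{i=1}^N\le C(\mathcal L^{-1}m+s)\le3C\rho\mathbf 1. \tag{15}$$

*Step 3: $t^*=\infty$.* Suppose that $t^*$ is finite. If $z_i(t^*)\in\mathcal U$, use (10) and the continuity of $\Phi$ on $\mathcal U$. If $z_i(t^*)=0$, use (9). In both cases,
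$$|d_i(t)|\le C\Phi(z_i(t^*))+o(1)\quad\text{as }t\downarrow t^*.$$
By (15), $|\mathcal L^{-1}d|\le C_2\rho+o(1)$, where $C_2$ depends only on $n$, and not on $C_1$ or $U$. The rate of the $o(1)$ term may depend on the graph, which is harmless. With $C_1=C_2+1$, this contradicts the definition of $t^*$.

Thus Lemma 5 applies for all time. It gives $z_{i,1}\ge0$, and $z_i=0$ for $t\ge t_i+T_0$. At such times $z_j=0$ for all $j$ with $t_j\le t_i$, so $e_i=0$ by Lemma 1.

For $n=1$ we have $d=0$ and $\sigma_i=z_i$, so Steps 1 and 2 prove the claim without Lemma 5. Undoing the scaling completes the proof. ∎

### C. Robustness Analysis

**Corollary 2.** *Under the conditions of Theorem 1:*

*a) its conclusion persists if each $u_i$ in (1) is multiplied by an unknown bounded measurable gain that is at least $1$;*

*b) on each fixed rooted graph, $e=0$ is locally asymptotically stable, uniformly in the disturbances and without any ordering. The neighborhood may depend on the graph.*

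*Proof.* The proof of Theorem 1 uses the inputs only through their boundedness and (4). This gives a).

For b), the case $n=1$ is Lemma 2a). For $n\ge3$, (9) gives a ball about the origin in which $|\mathcal L^{-1}d|\le C_1\rho$, so that (4) holds there. Inside this ball $s$ reaches zero within time $|s(0)|/\rho$ and stays at zero. This time tends to zero with $e(0)$, and the inputs are bounded, so the state is then still arbitrarily small. Lemma 4 keeps it in the ball afterwards and drives it to zero. ∎

## V. The Double Integrator

For $n=2$, the quantity $r$ depends on the component that the input drives, and the construction above breaks down. The next theorem shows that this cannot be repaired.

**Theorem 2.** *Let $n=2$ and $\lambda,R,\delta,T>0$.*

*a) No bounded measurable $F$ is universal, even on graphs in which each follower weights its neighbors equally.*

*b) Suppose also that $\{F>0\}$ is semialgebraic or, more generally, definable in an o-minimal expansion of the real field. Then there is such a graph, an ordered start of size $R$ with all $t_i=0$, and a solution that overshoots the leader or violates Definition 1b).*

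*Proof.* Suppose that $F$, with $|F|\le U$, has the properties that a) or b) denies. We use the gap $y=-z_{i,1}$ and the closing speed $\nu=z_{i,2}$ as arguments of $F$. A *single follower* is one whose only neighbor is the leader.

A *clique* consists of $K$ followers that observe each other and one reference agent with equal weights. Give them a common state and a common disturbance $q$. Let $Y$ and $V$ be their gap and closing speed relative to the reference agent, whose acceleration is $a(t)$. Every solution of
$$\dot Y=-V,\qquad\dot V\in\mathcal F(Y/K,V/K)+q-a(t) \tag{16}$$
is a solution of the network. If the clique joins at $(Y_0,0)$ with $Y_0>0$, its disagreement lies in $\mathcal K_\lambda$. Its vector (3) is that of the reference agent plus $(-Y_0,0)^\top$.

We use the existence of solutions, forward and backward in time, for upper semicontinuous inclusions with nonempty compact convex values and measurable forcing [15].

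*Step 1: $\mathcal F(y,0)\subset(2\delta,\infty)$ for $0<y\le R$.* If $\mathcal F(y,0)$ met $[-2\delta,2\delta]$, constant disturbances would hold a single follower at the gap $y$ forever. By upper semicontinuity and connectedness, $\mathcal F$ is therefore either above $2\delta$ on the whole segment or below $-2\delta$ on it.

In the second case, start an undisturbed clique at $(R,0)$ behind the leader. On $[0,T]$ we have $Y\le R+UT^2/2$, so $Y/K\le R$ for large $K$. Then $V$ cannot become positive, and $Y(T)\ge R$. This contradiction proves the claim.

*Step 2: a reachable region.* Start an undisturbed single follower at $(R/2,0)$. By Step 1, $\nu>0$ for $t>0$ until the gap closes. Its trajectory is thus the graph of a continuous function $\nu=g(y)$, with
$$\int_0^{R/2}\frac{dy}{g(y)}\le T. \tag{17}$$
Let $\mathcal Q=\{0<y<R/2,\ 0<\nu<g(y)\}$. We claim that every point of $\mathcal Q$ is visited by an undisturbed single follower that starts at rest with a gap of at most $R/2$.

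Follow a solution backward from the point. Its gap increases while it stays in $\mathcal Q$. By Step 1, there is a strip $0\le\nu\le\nu_0$ over the relevant compact range of gaps in which $\dot\nu\ge2\delta$. Above the strip, $|\dot y|\ge\nu_0$. So the backward solution reaches the axis $\nu=0$ or the graph of $g$ in finite time. In the latter case, concatenate it with the original trajectory. This proves the claim.

*Step 3: proof of a).* Let $F_+=\max\mathcal F$, which is upper semicontinuous, and put
$$c=\min\{0,\ \inf_{\mathcal Q}F_+\}.$$
Some agent can be made to have acceleration $a(t)\le c$ on an interval $[\bar t,\bar t+h]$ with $h>0$. If $c=0$, take the undisturbed leader. If $c<0$, use Step 2 to bring a single follower to a point of $\mathcal Q$ with $F_+<c+\delta$, and then give it the disturbance $-\delta$.

At time $\bar t$, let a clique with $K\ge2$ join behind this agent at $(Y_0,0)$, where $0<Y_0<\min\{R/2,\delta h^2/2\}$. Give it the disturbance $q=\delta$. This start is ordered of size $R$.

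On the open set $\mathcal Q$, replace $\mathcal F$ by $\mathcal F\cap[c,\infty)$. The resulting map is still upper semicontinuous with nonempty compact convex values. Take a solution of (16) for this smaller map, and consider it on $[\bar t,\bar t+h]$ while $Y>0$.

Step 1 and $c\le0$ give $V>0$ for $t>\bar t$. Whenever $(Y,V)/K\in\mathcal Q$, we have $\dot V\ge\delta$. At all other times $V\ge Kg(Y/K)$. By (17), these other times have total measure at most
$$\int_0^{Y_0}\frac{dY}{Kg(Y/K)}=\int_0^{Y_0/K}\frac{dy}{g(y)}\longrightarrow0\qquad(K\to\infty).$$
Since $|\dot V|\le M:=2U+2\delta$, it follows that $V(t)\ge\delta(t-\bar t)-o(1)$, uniformly in $t$.

For large $K$ the gap therefore closes at some time $t_c<\bar t+h$. Also $t_c-\bar t\ge\sqrt{2Y_0/M}$, so $V(t_c)>0$. The clique passes its reference agent, which violates Definition 1a).

*Step 4: proof of b).* We use only Step 1, in which all followers start at time $0$.

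The set $\{(y,r):y>0,\ F(y,ry)>0\}$ is definable. By cell decomposition and the monotonicity theorem [16], for small $y$ it is a union of graphs and bands determined by finitely many continuous functions $r_j(y)$. Each $r_j$ has a limit in $[-\infty,\infty]$ as $y\downarrow0$.

Choose $\Lambda_0\ge2$ such that $\Lambda_0-1$ exceeds all the finite limits. For each $\Lambda>\Lambda_0$ there is then $y_\Lambda>0$ such that the sector
$$\mathcal S_\Lambda=\{0<y<y_\Lambda,\ \Lambda_0-1<\nu/y<\Lambda\}$$
lies in one band, and this band is the same for all $\Lambda$. So either $F\le0$ on all these sectors or $F>0$ on all of them.

Suppose $F\le0$ there. Start a single follower at rest with a small gap, and take $q_1-q_0=-2\delta$. By Step 1 the gap does not increase. Near $r=\nu/y=\Lambda_0$ we have $\dot r\le r^2-2\delta/y<0$. Hence $r\le\Lambda_0$ and $y(t)\ge y(0)e^{-\Lambda_0t}$, so the follower never settles.

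Suppose $F>0$ there. Put $Y_*=Re^{-\Lambda_0T}$, choose $\Lambda>\max\{\Lambda_0,2U/Y_*\}$, and take $K>R/y_\Lambda$. Start an undisturbed clique at $(R,0)$ behind the leader. Its gap does not increase, by Step 1. To settle by time $T$, it must reach $V/Y=\Lambda_0$, and at the first such time $V\ge Y\ge Y_*$.

From then on $\dot V\ge0$ and $V/Y$ increases, until $V/Y=\Lambda$. At that moment $V^2/Y=\Lambda V>2U$. No input bounded by $U$ can stop the clique within the remaining gap, so it overshoots the leader. ∎

## VI. Conclusion

For ordered starts of bounded size and a positive bound on matched disturbances, a memoryless finite-time non-overshooting protocol that is universal in the sense of Definition 1 exists exactly when $n\ne2$. At these orders the transmitted vector can be removed without any knowledge of the graph, and the input margin is optimal up to a factor depending on $n$.

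Two questions remain open. One is whether a memoryless finite-time protocol can handle unordered starts uniformly in the graph. The other is whether Theorem 2b) holds for all measurable protocols. The positive results also rely on exact measurements and ideal switching, and we claim no uniformity under noise or sampling. With a fixed sampling period, identical local controllers for double integrators cannot keep the errors bounded independently of $N$ [17].
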